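# No Learning Rate Rule Makes an Online Softmax Mixture of Three or More Experts Universal

Claude

*Autonomous unpublished manuscript*

**Abstract—** A standard way to combine $K$ online algorithms is to weight their outputs by a softmax and to train its arguments by gradient descent on the squared error. We determine what this mixture can achieve on individual sequences when its learning rate may be any nonnegative function of the data observed so far. With two constituents, a suitable rule is universal. With three or more, no rule is: on some bounded sequence, the regret against the best constituent is linear in time infinitely often. When the data length $n$ is known, the best possible regret has order $n^{1-2/K}$ against the best constituent, $n^{K/(K+2)}$ against the best convex combination, and $Kn/(K+\ln n)$ for tracking. The upper and lower bounds match up to absolute constants for all $K\ge3$ and all $n$. Finally, we show that universality is restored by clipping the softmax arguments and using the partition function as the learning rate.

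## I. Introduction

The convex combination of two adaptive filters in [2] generates its weight by a sigmoid, whose argument is trained by gradient descent. Its extension to several filters uses a softmax [3], and normalized learning rates are used to make the adaptation more reliable [4]. The appeal of these mixtures is universality: they are meant to perform as well as their best constituent.

Donmez, Tunc and Kozat [1] asked what can be guaranteed about their steady-state, transient and tracking behavior without a statistical model. For two constituents, they bounded the accumulated loss by a factor larger than one times the loss of the best convex combination, plus a constant. Their bound requires the weight to stay away from $0$ and $1$.

We answer these three questions for every $K\ge3$, optimizing over all learning rate rules at once. A rule may be unbounded, nonmonotone and dependent on the current error. One might expect this freedom to cure the slow adaptation of small weights. It does so for two constituents, and adaptive rates also give linear convergence of softmax policy gradient on a fixed problem [6]. We show that it fails on individual sequences, and we find the exact order of the best possible regret. For comparison, other mixture methods have regret $O(\ln K)$ against the best constituent [12] and $O(K\ln n)$ against the best convex combination [13].

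The closest earlier observation is that of Hennes et al. [5], who found numerically that adding a third, useless action makes the regret of softmax policy gradient grow linearly. On the theoretical side, reparameterized gradient descent has been analyzed through its relation to mirror descent [7], [8]. Barakat et al. [9] prove $O(\sqrt n)$ regret when this relation holds, and construct a reparameterization with linear regret for small constant learning rates. These results do not cover data-dependent rates.

We use several known ideas. The slow recovery of small softmax weights is studied in [10]. The conservation of the sum of the softmax arguments, and an instance with two nearly tied actions and $K-2$ identical poor ones, appear in Lattimore's analysis of stochastic bandits with a constant rate [11]. Our upper bounds draw on the correspondence between the exponential parameterization and the logarithmic barrier [7], [8], and on second-order corrections of the kind used in [14].

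Section II defines the mixture and the performance measures. Section III gives the theorems and their proofs. Section IV works out consequences, including those for other losses, and Section V concludes.

## II. Problem Description

At time $t$, the constituent algorithms produce $\boldsymbol x_t=[x_{1,t},\dots,x_{K,t}]^T$ as estimates of a desired signal $y_t$. We assume only that $|x_{i,t}|\le Y$ and $|y_t|\le Y$. The mixture outputs $\hat y_t=\boldsymbol w_t^T\boldsymbol x_t$, where

$$w_{i,t}=\frac{e^{\rho_{i,t}}}{Z_t},\qquad Z_t=\sum_{j=1}^K e^{\rho_{j,t}}.$$

Starting from $\rho_{i,1}=0$, it takes gradient steps on $\frac12(y_t-\hat y_t)^2$:

$$\rho_{i,t+1}=\rho_{i,t}+\mu_t w_{i,t}r_{i,t},\qquad r_{i,t}\triangleq(y_t-\hat y_t)(x_{i,t}-\hat y_t).\tag{1}$$

For $K=2$, the difference $\rho_{1,t}-\rho_{2,t}$ follows the sigmoid update of [1], [2] with rate $2\mu_t$. Since $\boldsymbol w_t^T\boldsymbol r_t=0$, the update preserves $\sum_i\rho_{i,t}$.

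A *learning rate rule* is any sequence of functions

$$\mu_t=\mu_t(\boldsymbol x_1,y_1,\dots,\boldsymbol x_t,y_t)\in[0,\infty).$$

For a time interval $I$, possibly empty, and a probability vector $\boldsymbol u$, let

$$R_I(\boldsymbol u)\triangleq\sum_{t\in I}\left[(y_t-\hat y_t)^2-(y_t-\boldsymbol u^T\boldsymbol x_t)^2\right].$$

We write $R_I(i)$ when $\boldsymbol u$ selects constituent $i$. The four regrets we study are

$$
\begin{aligned}
R_n^{\rm best}&=\max_iR_{[1,n]}(i), &
R_n^{\rm sw}&=\max_{i,j,\;0\le\tau\le n}\left[R_{[1,\tau]}(i)+R_{[\tau+1,n]}(j)\right],\\
R_n^{\rm cvx}&=\max_{\boldsymbol u}R_{[1,n]}(\boldsymbol u), &
R_n^{\rm trk}&=\max_{I\subseteq[1,n]}\max_{\boldsymbol u}R_I(\boldsymbol u).
\end{aligned}
$$

The last is the tracking criterion of [1], with an arbitrary analysis window. The regret $R_n^{\rm sw}\le2R_n^{\rm trk}$ allows a single switch between constituents. For each criterion, define

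$$V_n^{\bullet}\triangleq\inf_{\text{rules}}\ \sup_{\text{sequences}}R_n^{\bullet},$$

where the rule may depend on $n$, $K$ and $Y$.

Rescaling the signals only rescales the learning rates, so the proofs take $Y=1$. Then $|r_{i,t}|\le4$, and each regret is at most $4n$. A summand of $R_I(\boldsymbol u)$ equals $2\boldsymbol u^T\boldsymbol r_t-(\boldsymbol u^T\boldsymbol x_t-\hat y_t)^2$. Since $|y_t-\hat y_t|\le2$, this gives

$$R_I(\boldsymbol u)\le2\max_i\sum_{t\in I}r_{i,t},\qquad R_I(i)\le2\sum_{t\in I}\Big(r_{i,t}-\frac{r_{i,t}^2}{8}\Big).\tag{2}$$

## III. A Deterministic Analysis

The first theorem concerns the steady state, and the second concerns the transient and tracking behavior.

**Theorem 1:** Let $K\ge3$. For every learning rate rule and every initialization of (1), there is an infinite sequence with $y_t=Y$ and $|x_{i,t}|\le Y$ such that

$$\limsup_{n\to\infty}\frac{R_n^{\rm best}}{n}\ge2^{-22}\,Y^2.$$

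**Theorem 2:** For all $K\ge3$ and $n\ge1$,

$$V_n^{\rm best}\asymp Y^2n^{1-2/K},\qquad V_n^{\rm cvx}\asymp Y^2n^{K/(K+2)},\qquad V_n^{\rm sw}\asymp V_n^{\rm trk}\asymp Y^2\frac{Kn}{K+\ln n},$$

where $\asymp$ hides positive constants that do not depend on $K$, $n$ or $Y$.

The two theorems are consistent because the rules of Theorem 2 depend on $n$. The usual doubling argument would reset the variables $\rho_{i,t}$, which a choice of learning rate cannot do in general.

The condition $K\ge3$ is necessary. For $K=2$, the rate can move $\lambda_t=w_{1,t}$ to any point of $(0,1)$ in the descent direction. A rule can therefore reproduce projected gradient descent [15] with step $1/\sqrt t$ on the growing intervals $[\frac1{t+1},\frac t{t+1}]$. The projection of a fixed comparator on these intervals is within $1/t$ of it and moves by at most $1/t^2$ per round. The telescoping argument of [15] then gives $R_n^{\rm trk}=O(\sqrt n)$ for all $n$ simultaneously.

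The mechanism for $K\ge3$ is as follows. To follow a constituent that is better by $\epsilon$, the mixture must push the variables of much worse constituents down to about $\ln\epsilon$. If there are $K-2$ of these, conservation of $\sum_i\rho_i$ leaves them with weights of about $\epsilon^{K/2}$. Reviving them requires steps that make the two leading weights oscillate, at a cost of about $\epsilon^{-K/2}$. Balancing this against $\epsilon n$ gives $n^{K/(K+2)}$. Lemmas 1 and 2 establish these two effects for steps of any size.

We describe the sequences through an adversary. In each round it sets $y=1$ and chooses $\boldsymbol x\in[-1,1]^K$ with $\boldsymbol w^T\boldsymbol x=0$. The learner responds with any $\mu\ge0$. Running the adversary against a given rule produces a fixed individual sequence. We drop time indices and mark updated values with a prime. Since $\hat y=0$,

$$\rho_i'=\rho_i+\mu w_ix_i,$$

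and the regret against $\boldsymbol u$ increases by $\phi(\boldsymbol u^T\boldsymbol x)$, where $\phi(v)=2v-v^2$. Note that

$$\phi(v)\ge v\ \text{ on }[0,1],\qquad\phi(v)\ge3v\ \text{ on }[-1,0].\tag{3}$$

In particular, one round lowers the regret against any $\boldsymbol u$ by at most $3$. Playing $\boldsymbol x=0$ changes nothing, so a sequence can be padded to any length.

In both lemmas, the state satisfies $\sum_i\rho_i=0$ and $\rho_3=\dots=\rho_K$. The adversary preserves this by playing $x_3=\dots=x_K$. Put $k=K-2$, $W_2=w_2$ and $W_3=kw_3$. Since $k\le2^{K/2}$,

$$k\,e^{K\rho_3/2}\le(2e^{\rho_3})^{K/2}.\tag{4}$$

**Lemma 1:** Let $\{g,b\}=\{2,3\}$, let $0<\epsilon\le1/16$, and let $N\ge1$ be an integer. Suppose $e^{\rho_g}\le\alpha$, where $\alpha\le1$ if $g=2$ and $\alpha\le1/4$ if $g=3$. The adversary can play at most $2N$ rounds, all with $x_g\ge0$ and $x_1\ge-4\alpha\epsilon$, so that either

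(i) the regret over these rounds against some constituent is at least $\epsilon N$, or

(ii) $e^{\rho_b}\le4\epsilon\alpha$ at the end.

**Proof:** While $e^{\rho_b}>4\epsilon\alpha$, the adversary plays

$$(x_1,x_g,x_b)=\begin{cases}\big((W_b-\epsilon W_g)/w_1,\ \epsilon,\ -1\big),&W_b\le w_1,\\ \big(1,\ 0,\ -w_1/W_b\big),&W_b>w_1.\end{cases}$$

It also stops once either kind of round has been played $N$ times. Both choices satisfy $\boldsymbol w^T\boldsymbol x=0$.

We claim that at the start of every round played,

$$\rho_g\le\ln\alpha+\sqrt e\,\alpha\epsilon\,e^{-\rho_b}.\tag{5}$$

This holds initially. When a round is played, $e^{-\rho_b}<1/(4\epsilon\alpha)$, so (5) implies $e^{\rho_g}\le\sqrt e\,\alpha$. In both kinds of round, $\rho_b'\le\rho_b$ and

$$\rho_g'-\rho_g\le\epsilon\,e^{\rho_g-\rho_b}(\rho_b-\rho_b')\le\sqrt e\,\alpha\epsilon\,\big(e^{-\rho_b'}-e^{-\rho_b}\big),$$

by convexity of the exponential. Thus (5) is preserved for every $\mu\ge0$.

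Next we check the range of $x_1$ in a round of the first kind. Here $\rho_b\le\rho_1$.

- If $g=2$, conservation gives $\rho_1\ge-\rho_2/(K-1)$. Hence $W_2/w_1\le(\sqrt e\,\alpha)^{K/(K-1)}\le4\alpha$.
- If $g=3$, it gives $\rho_1\ge-k\rho_3/2$. Hence $W_3/w_1\le ke^{K\rho_3/2}\le(2\sqrt e\,\alpha)^{K/2}\le4\alpha$, by (4) and $2\sqrt e\,\alpha\le1$.

Therefore $-4\alpha\epsilon\le x_1\le1$.

If (ii) fails, one kind of round was played $N$ times. If it is the first kind, the regret against $g$ is at least $\epsilon N$ by (3). If it is the second, the regret against constituent $1$ is at least $N-12\alpha\epsilon N\ge N/4$. $\Box$

**Lemma 2:** Let $c_0=2^{-20}$ and $M\ge2^9$, and let $N$ be an integer with $1\le N\le M^2/3$. Suppose $ke^{K\rho_3/2}\le1/M$. The adversary can play at most $N$ rounds so that either

(i) the regret over these rounds against some constituent is at least $c_0N$, or

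(ii) $N>M$, and the regret over these rounds against $\boldsymbol m=[\frac12,\frac12,0,\dots,0]^T$ is at least $c_0M$.

**Proof:** Put $\delta=2^{-11}$ and $\gamma=1/(4M)\le2^{-11}$. Define

$$z=|\rho_1-\rho_2|,\qquad q=\ln\frac{W_3}{\sqrt{w_1w_2}}=\ln k+\frac K2\rho_3,\qquad\Psi=\max\{q-\gamma z,\,-\ln M\}.$$

Initially $\Psi=-\ln M$. In each round, write $\{\ell,h\}=\{1,2\}$ with $w_\ell\le w_h$, and play

$$x_\ell=\delta,\qquad x_3=\begin{cases}\delta/16,&z\le1,\\-\delta\min\{1,w_\ell/W_3\},&z>1,\end{cases}\qquad x_h=-\frac{\delta w_\ell+W_3x_3}{w_h}.$$

Let $S$ be the sum of $\min\{z,1\}$ over the rounds played so far. The adversary stops after $N$ rounds, or earlier if $S>M$.

We show by induction that

$$\Psi\le-\ln M+2\gamma S.\tag{6}$$

At the start of a played round, (6) gives $\Psi\le\frac12-\ln M$. The round decreases $\rho_h-\rho_\ell$ by $d=\mu(2\delta w_\ell+W_3x_3)\ge0$. Consequently,

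$$z'=|z-d|,\qquad q'-q=\frac K{2k}\,\mu W_3x_3,\qquad\text{where }\ \frac12\le\frac K{2k}\le\frac32.$$

Suppose first that $z\le1$. Then $q\le\Psi+\gamma\le1-\ln M$, so

$$\frac{W_3}{w_\ell}=e^{q+z/2}\le\frac{e^{3/2}}M,\qquad\frac{W_3}{w_h}\le\frac eM.\tag{7}$$

Since $d\ge2\mu\delta w_\ell$, we get $q'-q\le\frac3{64}(W_3/w_\ell)\,d\le\gamma d$. Together with $z'\ge d-z$, this gives $q'-\gamma z'\le q+\gamma z$. Hence $\Psi'\le\Psi+2\gamma z$.

Suppose now that $z>1$, so that $q'\le q$. If $q\le-\ln M$, then $\Psi'=-\ln M$. Otherwise $W_3/w_\ell\ge1/M$, and $d\le2\mu\delta w_\ell$ yields

$$q-q'\ge\tfrac12\mu\delta\min\{W_3,w_\ell\}\ge\frac{\mu\delta w_\ell}{2M}\ge\gamma d.$$

Together with $z'\ge z-d$, this gives $\Psi'\le\Psi$. This proves (6).

By (7) and the definition of $x_3$, every round satisfies $-2\delta\le x_h\le0$, so the plays are admissible. Every round also satisfies

$$x_1+x_2\ge\delta(1-e^{-z})-\frac{e\delta}{16M}\ge\frac\delta2\min\{z,1\}-\delta\gamma.\tag{8}$$

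Let $I$ be the interval of rounds played. If the adversary stops early, then $N\ge S>M$. By (3) and (8),

$$R_I(\boldsymbol m)\ge\frac{\delta S}4-\frac32\delta\gamma N\ge\frac{\delta M}8,$$

which gives (ii).

Otherwise all $N$ rounds are played. At most $S$ of them have $z>1$, so $R_I(3)\ge\delta N/16-4\delta S$. If $S\le N/128$, this is at least $\delta N/32$. If $S>N/128$, then (8) and $x_1^2+x_2^2\le5\delta^2$ give

$$\frac{R_I(1)+R_I(2)}2\ge\delta N\,(2^{-8}-\gamma-3\delta)\ge2^{-20}N.$$

In both cases (i) holds. $\Box$

**Proof of Theorem 1:** The adversary sets $x_i=0$ for all $i\ge4$. The first three variables then follow the update for $K=3$ with rate $\mu(w_1+w_2+w_3)$, and subtracting their mean does not affect their relative weights. We may therefore assume $K=3$ and $\rho_1+\rho_2+\rho_3=0$.

Begin with one round of $\boldsymbol x=0$. It suffices to show that after any $t_0\ge1$ rounds, the adversary can reach a time $n>t_0$ with $R_n^{\rm best}\ge2^{-22}n$. Repeating this forever gives the required sequence.

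Relabel the constituents so that $\rho_2\le0$. Let

$$\epsilon=2^{-16},\qquad N_j=2^{20j}t_0,\qquad\alpha_j=2^{-14(j-1)}.$$

Choose an odd $J$ so large that $M\triangleq2^{21J}$ satisfies $9N_J\le c_0M/2$. For $j=1,\dots,J$, apply Lemma 1 with parameters $\epsilon,N_j,\alpha_j$, taking $g=2$ for odd $j$ and $g=3$ for even $j$. Since $4\epsilon\alpha_j=\alpha_{j+1}$, alternative (ii) of each phase is the hypothesis of the next. The total time after phase $j$ is at most $3N_j$.

If alternative (i) occurs in phase $j$, stop at the end $n$ of that phase. Then

$$R_n^{\rm best}\ge\epsilon N_j-9N_{j-1}=7\cdot2^{-20}N_j\ge2^{-20}n.$$

Otherwise, after phase $J$ we have $e^{3\rho_3/2}\le\alpha_{J+1}^{3/2}=1/M$. Apply Lemma 2 with $N=M$, which excludes its alternative (ii). It ends at a time $n\le2M$ with

$$R_n^{\rm best}\ge c_0M-9N_J\ge c_0M/2\ge2^{-22}n.\qquad\Box$$

**Proof of Theorem 2, lower bounds:** A single round with $\boldsymbol x=[1,-1,0,\dots,0]^T$ gives regret $1$, and all the claimed rates are at most $n$. We may thus assume that $n$ exceeds a large absolute constant.

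Each construction uses Lemma 1 for at most $c_0n/24$ rounds, and then Lemma 2 with length $\lfloor n/2\rfloor$. If alternative (i) of Lemma 2 occurs, then

$$R_n^{\rm best}\ge c_0\lfloor n/2\rfloor-c_0n/8\ge c_0n/8,\tag{9}$$

which suffices for every criterion.

*Fixed comparators.* Let $\kappa=K$ for $V_n^{\rm best}$ and $\kappa=K+2$ for $V_n^{\rm cvx}$, so that the target rate is $n^{1-2/\kappa}$. Apply Lemma 1 with

$$g=2,\qquad\alpha=1,\qquad\epsilon=n^{-2/\kappa}/16,\qquad N=\lfloor c_0n/48\rfloor.$$

Its alternative (i) gives regret $\epsilon N$, which has the required order. Otherwise (4) gives $ke^{K\rho_3/2}\le(8\epsilon)^{K/2}\le1/M$ with $M=n^{K/\kappa}$. Since $M\ge n^{3/5}$, Lemma 2 applies.

If $\kappa=K$, then $M=n$, and (9) must hold. If $\kappa=K+2$, then $M=n^{K/(K+2)}=16\epsilon n$, and alternative (ii) of Lemma 2 remains to be considered. The rounds of Lemma 1 have $\boldsymbol m^T\boldsymbol x\ge-2\epsilon$, so

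$$R_{[1,n]}(\boldsymbol m)\ge c_0M-12\epsilon N\ge c_0M/2.$$

*Tracking.* It suffices to treat $R_n^{\rm sw}$. Let $J$ be the smallest odd integer that is at least $(\log_2n)/K$, so $J\le2(K+\ln n)/K$. Put $N=\lfloor c_0n/(48J)\rfloor$, which is at least an absolute constant times $Kn/(K+\ln n)$.

Run $J$ phases of Lemma 1 with this $N$, alternating $g=2,3,2,\dots$, and with

$$\epsilon_1=2^{-10},\quad\alpha_1=1,\qquad\epsilon_j=\tfrac1{16},\quad\alpha_j=4^{-j-2}\quad(j\ge2).$$

Again $\alpha_{j+1}=4\epsilon_j\alpha_j$. Throughout these phases, the accumulated regret against constituent $1$ is at least

$$-24N\sum_{j\ge1}\alpha_j\epsilon_j=-N/32.$$

Suppose alternative (i) occurs in some phase, and stop there. If it is the first phase, then $R_n^{\rm sw}\ge2^{-10}N$. If it is a later phase, following constituent $1$ and switching at the start of that phase gives $R_n^{\rm sw}\ge N/16-N/32$.

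Otherwise $e^{\rho_3}\le4^{-J-3}$ at the end, and (4) gives $ke^{K\rho_3/2}\le2^{-JK}\le1/n$. Lemma 2 with $M=n$ now yields (9). $\Box$

**Proof of Theorem 2, upper bounds:** We use three rules, all of the form

$$\mu_t=s_t\eta_tZ_t,\qquad\eta_t=(1+\nu)^{t-1}/A.$$

In each case we show that the regret is at most $4A$. This is trivial if $A>n$, so assume $A\le n$.

Define $p_i=e^{-\rho_i}/\eta_t$ and $\theta_i=r_i/p_i$. Initially $p_i=A$. The update (1) and conservation give

$$(1+\nu)p_i'=p_ie^{-s_t\theta_i},\qquad\sum_i\theta_i=0,\qquad\prod_ip_i=\eta_t^{-K}.$$

Within a round, relabel so that $p_1\le p_2\le\dots\le p_K$. If $p_K\le B$, then

$$p_2^2\ge p_1p_2\ge B^2(\eta_tB)^{-K},\qquad p_1p_2p_3\ge B^3(\eta_tB)^{-K}.\tag{10}$$

Since $\theta_1=-\sum_{i\ge2}\theta_i$, we have $|\theta_i|\le4K/p_2$ for every $i$, including $i=1$. We will use $e^{-v}\le1-v+v^2$ for $|v|\le1$. If $s_t=1$ and $p_2\ge16K/\xi$ for some $\xi\in(0,1]$, this inequality gives

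$$(1+\nu)p_i'\le p_i-r_i+\xi\quad\text{for all }i.\tag{11}$$

*Best convex combination.* Take $A=24n^{K/(K+2)}$, $\nu=0$, $s_t=1$ and $\xi=n^{-2/(K+2)}$. Suppose inductively that all $p_i\le A+5(t-1)\le6n$. By (10),

$$p_2\ge6n(4\xi)^{K/2}=6\cdot2^K/\xi\ge16K/\xi.$$

Thus (11) holds, and it continues the induction. Summing (11) gives $\sum_tr_{i,t}\le A+n\xi\le2A$. By (2), $R_n^{\rm cvx}\le4A$.

*Tracking.* For $n\ge2$, take $A=10Kn/\ln n$, $\nu=5/A$, $s_t=1$ and $\xi=A/n$. Suppose inductively that all $p_i\le A$. Since $\eta_tA\le e^{5n/A}=n^{1/(2K)}$, (10) gives

$$p_2\ge An^{-1/4}\ge16K/\xi,$$

where the last step uses $(\ln n)^2\le n^{3/4}$. By (11), $p_i'\le(A+5)/(1+\nu)=A$, which continues the induction.

Inequality (11) also gives $r_i\le p_i-p_i'+\xi$. Hence $\sum_{t\in I}r_{i,t}\le2A$ on every interval $I\subseteq[1,n]$, and

$$R_n^{\rm trk}\le\min\Big\{4n,\frac{40Kn}{\ln n}\Big\}\le\frac{44Kn}{K+\ln n}.$$

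The last bound also holds for $n=1$. The bound on $R_n^{\rm sw}$ follows from $R_n^{\rm sw}\le2R_n^{\rm trk}$.

*Best constituent.* Take $A=60n^{1-2/K}$ and $\nu=1/n$. Let $s_t=1$ if $p_1\ge8$ or $\theta_1=0$, and otherwise let

$$s_t=-\frac{\ln(1-\theta_1)}{\theta_1}.$$

We show that whenever $p_K\le7n$, this rule is well defined and

$$p_ie^{-s_t\theta_i}\le\Big(1+\frac1n\Big)p_i-r_i+\frac{r_i^2}8\quad\text{for all }i.\tag{12}$$

Since $-r_i+r_i^2/8\le6$, (12) maintains $p_i\le A+6(t-1)\le7n$. Summing (12) then gives $\sum_t(r_{i,t}-r_{i,t}^2/8)\le2A$, so $R_n^{\rm best}\le4A$ by (2).

If $p_1\ge8$, then (12) follows from $p_ie^{-\theta_i}\le p_i-r_i+r_i^2/p_i$. Suppose $p_1<8$, and put $P=18K\ge54$. With $B=7n$, we have $(\eta_tB)^{-1}\ge3n^{-2/K}$. Since $49\cdot3^K\ge8P$, (10) gives

$$p_2\ge P,\qquad p_3^2\ge p_2p_3\ge Pn.$$

In particular, $|\theta_1|\le4K/P\le1/2$. Thus $s_t$ is well defined, and the series of the logarithm gives $|s_t-1|\le|\theta_1|$.

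For $i=1$, we have $p_1e^{-s_t\theta_1}=p_1-r_1$ exactly. For $i\ge2$,

$$p_ie^{-s_t\theta_i}\le p_i-r_i+|\theta_1r_i|+\frac{9r_i^2}{4P}.\tag{13}$$

For $i\ge3$, the bound $p_2^2\ge P^2n/p_3$ gives

$$|\theta_1r_i|\le\frac{r_i^2}{16}+\frac{64K^2}{p_2^2}\le\frac{r_i^2}{16}+\frac{p_i}n.$$

For $i=2$, the bound $|\theta_1|\le|r_2|/p_2+4K/p_3$ gives

$$|\theta_1r_2|\le\frac{r_2^2}P+\frac{r_2^2}{16}+\frac{64K^2}{p_3^2}\le\frac{r_2^2}P+\frac{r_2^2}{16}+\frac{p_2}n.$$

Since $13/(4P)\le1/16$, substituting these bounds in (13) proves (12). $\Box$

The lower bounds rely on the conservation of $\sum_i\rho_i$. Clipping, the analogue of the weight constraint in [1], [2], breaks this conservation. The next theorem shows that clipping, combined with the rate $Z_t$, removes both the need to know $n$ and the dependence of the exponents on $K$.

**Theorem 3:** Let $8\le A_t\le B_t\le\infty$ be nondecreasing sequences. Start from $\rho_{i,1}=-\ln A_1$, apply (1) with $\mu_t=Z_t/Y^2$, and clip each $\rho_{i,t+1}$ to $[-\ln B_{t+1},-\ln A_{t+1}]$. There is an absolute constant $C$ such that the following bounds hold for all sequences and all $n$.

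| $A_t$ | $B_t$ | Bound |
|---|---|---|
| $8$ | $\infty$ | $R_n^{\rm best}\le CY^2K\ln(en)$ |
| $8+\sqrt{t/(K\ln(et))}$ | $\infty$ | $R_n^{\rm cvx}\le CY^2\sqrt{Kn\ln(en)}$ |
| $8+(t/K)^{1/3}$ | $8+K^{1/3}t^{2/3}$ | $R_n^{\rm trk}\le CY^2(Kn)^{2/3}$ |

**Proof:** Put $p_i=e^{-\rho_i}\in[A_t,B_t]$. Before clipping, the new value is

$$\tilde p_i=p_ie^{-r_i/p_i}\le p_i-r_i+r_i^2/A_t\le p_i+6,$$

and $\prod_i\tilde p_i=\prod_ip_i$. Let $a_{i,t}^+$ and $a_{i,t}^-$ be the positive and negative parts of $\ln(p_i'/\tilde p_i)$. Then

$$p_i'-\tilde p_i\le A_{t+1}a_{i,t}^+,\qquad a_{i,t}^-\le6/B_t,\qquad p_{i,n+1}\le A_{n+1}+6n.$$

Telescoping $\sum_i\ln p_i$ gives

$$D\triangleq\sum_{t\le n}\sum_ia_{i,t}^+\le K\ln(A_{n+1}+6n)+6K\sum_{t\le n}\frac1{B_t}.$$

Telescoping $p_i$ over an interval $I\subseteq[1,n]$ that starts at time $\tau$ gives

$$\sum_{t\in I}\Big(r_{i,t}-\frac{r_{i,t}^2}{A_t}\Big)\le p_{i,\tau}+A_{n+1}D.$$

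The first row now follows from (2). For the other rows, (2) gives

$$R_I(\boldsymbol u)\le2\max_ip_{i,\tau}+2A_{n+1}D+32\sum_{t\le n}\frac1{A_t}.\tag{14}$$

In the second row, the trivial bound $4n$ lets us assume $n\ge K\ln(en)$. Here $\tau=1$ and $D=O(K\ln(en))$, so each term of (14) is $O(\sqrt{Kn\ln(en)})$.

In the third row, we may similarly assume $n\ge K$. Then $p_{i,\tau}\le B_n$, $A_{n+1}=O((n/K)^{1/3})$ and $D=O(Kn^{1/3})$, so each term of (14) is $O((Kn)^{2/3})$. $\Box$

## IV. Examples

We illustrate the results with three analytical examples.

First, consider the data length needed to guarantee an average regret of $\varepsilon Y^2$ with the update (1). By Theorem 2, competing with the best constituent requires $n\ge(c/\varepsilon)^{K/2}$ for an absolute constant $c>0$, and $n\ge(240/\varepsilon)^{K/2}$ suffices. Following a single switch requires $\ln n\ge K(c/\varepsilon-1)$. With the clipped update of Theorem 3, both lengths are polynomial in $K$ and $1/\varepsilon$.

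Second, consider softmax policy gradient with fully observed rewards $\boldsymbol x_t\in[-1,1]^K$, as in [5]. This is (1) with $r_{i,t}=x_{i,t}-\boldsymbol w_t^T\boldsymbol x_t$. Our adversary produces the same updates, and the regret per round is $\boldsymbol u^T\boldsymbol x\ge\phi(\boldsymbol u^T\boldsymbol x)/2$. Hence no learning rate rule makes this method no-regret with three or more actions.

The upper bounds for convex combinations and for tracking control $\sum_tr_{i,t}$ using only $|r_{i,t}|\le4$ and $\boldsymbol w_t^T\boldsymbol r_t=0$, so they also apply. For linear rewards, the best convex combination is a single action. With $n$ known, the optimal regret of the method against the best action therefore has order exactly $n^{K/(K+2)}$. Its optimal tracking regret has order $Kn/(K+\ln n)$.

Third, consider a mixture of probability assignments trained on the logarithmic loss. Let constituent $i$ assign probability $\frac12+\frac14x_i$ to the binary symbol that occurs, where $\boldsymbol x$ is our adversary's play. The gradient step is then $\rho_i'=\rho_i+\mu w_ix_i/2$. The regret per round is $\ln(1+\boldsymbol u^T\boldsymbol x/2)\ge\phi(\boldsymbol u^T\boldsymbol x)/4$. All the lower bounds carry over, even though every probability lies in $[\frac14,\frac34]$.

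## V. Conclusion

The gradient-trained softmax mixture behaves differently for two constituents than for three or more. In the latter case, no learning rate rule is universal in the steady state. With a known data length, we found the optimal transient and tracking regrets up to absolute constants, and they are attained by rates proportional to the partition function. Such a rate together with clipping gives a universal mixture at the same $O(K)$ cost per round.

The lower bounds concern the update (1), which has one learning rate common to all coordinates. They make no claim about momentum or coordinatewise rates. We have not optimized the absolute constants, and we do not claim that the bounds of Theorem 3 are optimal.

## References

[1] M. A. Donmez, S. Tunc and S. S. Kozat, "A deterministic analysis of an online convex mixture of expert algorithms," arXiv:1209.6409, 2012. Journal version with H. Ozkan, *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 7, 2015.

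[2] J. Arenas-García, A. R. Figueiras-Vidal and A. H. Sayed, "Mean-square performance of a convex combination of two adaptive filters," *IEEE Trans. Signal Process.*, vol. 54, no. 3, 2006.

[3] J. Arenas-García, V. Gómez-Verdejo and A. R. Figueiras-Vidal, "New algorithms for improved adaptive convex combination of LMS transversal filters," *IEEE Trans. Instrum. Meas.*, vol. 54, no. 6, 2005.

[4] L. A. Azpicueta-Ruiz, A. R. Figueiras-Vidal and J. Arenas-García, "A normalized adaptation scheme for the convex combination of two adaptive filters," *Proc. ICASSP*, 2008.

[5] D. Hennes et al., "Neural replicator dynamics: Multiagent learning via hedging policy gradients," *Proc. AAMAS*, 2020.

[6] J. Liu, W. Li and K. Wei, "Elementary analysis of policy gradient methods," arXiv:2404.03372, 2024.

[7] E. Amid and M. K. Warmuth, "Reparameterizing mirror descent as gradient descent," *Proc. NeurIPS*, 2020.

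[8] U. Ghai, Z. Lu and E. Hazan, "Non-convex online learning via algorithmic equivalence," *Proc. NeurIPS*, 2022.

[9] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis, "Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback," arXiv:2605.26373, 2026.

[10] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári and D. Schuurmans, "Escaping the gravitational pull of softmax," *Proc. NeurIPS*, 2020.

[11] T. Lattimore, "A diffusion analysis of policy gradient for stochastic bandits," arXiv:2603.10219, 2026.

[12] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[13] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[14] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

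[15] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.
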